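# DRIPQuant: Provably Optimal Unbiased Quantization in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-oblivious vector quantizers compress gradients, embeddings and attention caches without training. Feng, Indyk, Kapralov, Krachun and Prokhorov gave an unbiased quantizer that runs in $O(d\log d)$ time and has mean squared error $(\pi\sqrt3/2+o(1))4^{-b}$ at $b$ bits per coordinate, as $b\to\infty$. We replace $\pi\sqrt3/2\approx2.72$ by the optimal constant $1$, with the same bit budget and asymptotic running time. Our quantizer, DRIPQuant (**D**ithered **R**eflection-**I**nvariant **P**olar Quantization), is exactly unbiased. For any fixed $\alpha>0$, its error on every unit vector is at most
$$\frac{1+O\big((b+d)^{-1/2+\alpha}\big)}{4^b-1}.$$
This is asymptotically optimal at every fixed bit width, including $b=1$. The same code also attains the optimal constant for inner products, improving the constant $3\pi\sqrt3/2\approx8.16$ of Lin, Mirrokni and Woodruff to $1$.

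## 1 Introduction

A vector quantizer stores $x\in\mathbb R^d$ in $bd$ bits and later returns an approximation $\widetilde x$. Similarity search, federated learning and cache compression all need quantizers that are fast and work on every input. They also benefit from unbiasedness, $\mathbb E\widetilde x=x$, since independent errors then average out.

The usual design rotates $x$ at random and rounds each coordinate separately [VBP+21, VBP+22, ZDHM26]. A dense rotation takes $\Theta(d^2)$ time. Feng et al. [FIK+26] showed that one randomized Hadamard transform suffices if the rounding is dithered. Their quantizer, DASHQuant, is unbiased and has error $(\pi\sqrt3/2+o(1))4^{-b}$ as $b\to\infty$, uniformly in $d$.

Better rotations will not lower this constant. It is the optimal high-resolution constant for fixed-rate scalar quantization of a Gaussian [PD51]. Random codebooks do reach the constant $1$, but searching them takes exponential time.

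In this paper we reach the constant $1$ in $O(d\log d)$ time. We round $x$ to a dithered grid with Gaussian rounding noise, and apply a fast linear transform over $\mathbb F_2$ to the digits of the result. Many of the transformed bits are nearly fair coins, so they can be taken from shared randomness instead of being stored. No rotation is needed.

### 1.1 Our results

We use the model of [FIK+26]. The encoder maps $x\in\mathcal S^{d-1}$ to $\{0,1\}^{bd}$, and it shares input-independent randomness with the decoder. Real arithmetic, elementary functions, floors and uniform sampling have unit cost. All integers we use have $O(b+\log d)$ bits. Logarithms are to base $2$.

**Theorem 1.1.** *For every $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ with the following property. For all integers $d,b\ge1$ there is a $bd$-bit quantizer, with encoding and decoding time $O_\alpha(d\log 2d)$, such that every $x\in\mathcal S^{d-1}$ satisfies*
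$$\mathbb E\widetilde x=x\qquad\text{and}\qquad \mathbb E\|x-\widetilde x\|_2^2\le\frac{1+C_\alpha(b+d)^{-1/2+\alpha}}{4^b-1}.$$

The quantizer uses a table of $O_\alpha(d\log\log 4d)$ words that depends only on $d$ and $\alpha$. A randomized polynomial-time algorithm finds a valid table with probability at least $1-2^{-d}$.

As $b\to\infty$, the bound is $(1+o(1))4^{-b}$ uniformly in $d$ and $x$. This is the guarantee of [FIK+26, Theorem 1.1] with $1$ in place of $\pi\sqrt3/2$.

Our bound also applies at fixed $b$. At one bit per coordinate the error tends to $1/3$, compared with $\pi/2-1\approx0.571$ for rotation followed by signs [VBP+21, BKM+26]. If bias is allowed, $(1-4^{-b})\widetilde x$ has error at most $(1+C_\alpha(b+d)^{-1/2+\alpha})4^{-b}$.

Inner products need no additional bits.

**Theorem 1.2.** *The same quantizer satisfies, for all $x\in\mathcal S^{d-1}$ and $y\in\mathbb R^d$,*
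$$\mathbb E\langle y,\widetilde x-x\rangle^2\le\big(1+C_\alpha(b+d)^{-1/2+\alpha}\big)\frac{\|y\|_2^2}{d(4^b-1)}.$$

In high dimension we prove more: the whole error vector can be made $d^{-10}$-close in total variation to a spherical Gaussian (Theorem 2.2). The next theorem shows that our leading constants are optimal. It also shows that the exponent $1/2$ cannot be exceeded by a quantizer with such Gaussian error.

**Theorem 1.3.** *Let $d\ge2$, and consider any $bd$-bit quantizer, with unlimited time and shared randomness.*

*(a) Its worst-case mean squared error is at least $\kappa:=\frac{d-1}{d+1}4^{-bd/(d-1)}$. If it is unbiased, the error is at least $\frac{\kappa}{1-\kappa}\ge\frac{1-O(b/d)}{4^b-1}$.*

*(b) Fix $b$ and let $d$ be large. If $\widetilde x-x$ is within total variation $1/d$ of $\mathcal N(0,\sigma^2I)$ for every $x$, then $d\sigma^2\ge\frac{1+d^{-1/2}}{4^b-1}$.*

### 1.2 Related work

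Lin, Mirrokni and Woodruff [LMW26] removed the residual stage from the inner product quantizer of [FIK+26]. They obtain the constant $3\pi\sqrt3/2$ for inner products and keep $\pi\sqrt3/2$ for mean squared error. Compositions of Hadamard transforms are analyzed in [BKM+26]. Block codebooks and low-dimensional lattices are combined with rotations in [ALO26, DSS26].

Dithering followed by entropy coding is classical [Ziv85, ZF92], and on a scalar grid it gives the high-rate constant $\pi e/6\approx1.42$. Suresh et al. [SYKM17] used variable-length coding as an alternative to rotation. Sparse regression codes [VST14] approach the Gaussian distortion–rate function in polynomial time, with a gap that decays logarithmically. Theorem 1.3(a) is a standard covering bound (compare [SSR22]), included for completeness.

Our techniques are closest to polar coding [Arı09]. Sampling bits sequentially while freezing the nearly uniform ones is due to Korada and Urbanke [KU10]. Polar lattices apply this digit by digit and achieve the rate–distortion function of an i.i.d. Gaussian source [LSL21]. They are also asymptotically optimal dithered quantizers [LLLB24]. Related schemes simulate noisy channels with polar codes [SBPW24, ZL25, RPK26].

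Convergence with exponent near $1/2$ comes from large kernels [GRY22, WD21a], and the saving in time comes from pruning [WD21b]. The two are combined in [Wan21]. Appendix B is a self-contained version of these arguments, and we do not claim its ideas as new.

The constant $1$ was thus known to be efficiently attainable for Gaussian sources. Our contribution is to attain it for every input, with exact unbiasedness, a hard limit of $bd$ bits, $O(d\log d)$ time and a polynomially small gap. To our knowledge this combination is new. It rests on two further steps. Lemma A.5 bounds the length of an efficient entropy code for a worst-case input. Lemma A.6 allows long messages to be discarded without creating bias.

## 2 Construction of DRIPQuant: the high-dimensional guarantee

Fix $\alpha$ and assume that $d\ge d_0(\alpha)$ is large. Implied constants may depend on $\alpha$, but not on $b$, $d$ or $x$. Let $q=2^L$ be the power of two in $[200\ln d,400\ln d)$, and write $[q]=\{0,\dots,q-1\}$. Set
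$$\gamma=d^{-1/2+\alpha/2},\qquad S=4^{b-\gamma}-1,\qquad s^2=q(1+S),\qquad \sigma^2=\frac1{dS}.$$
We scale the input to $z=\sqrt{dqS}\,x$. We will round it to a point $w\in U+\mathbb Z^d$, where the shared dither $U$ is uniform on $[0,q)^d$.

**The ideal rounding.** Let $\varphi$ be the density of $\mathcal N(0,q)$. Let $\operatorname{wrap}(t)$ be the representative of $t$ modulo $q$ in $[-q/2,q/2)$, applied coordinatewise to vectors. For $T\in[0,q)^d$, define a product distribution on $[q]^d$ by
$$P_T(K)\ \propto\ \prod_{j=1}^d\varphi\big(\operatorname{wrap}(K_j-T_j)\big).$$
If $T=(z-U)\bmod q$ and $K\sim P_T$, then $w=z+\operatorname{wrap}(K-T)$ lies in $U+K+q\mathbb Z^d$. The point $T$ is uniform whatever $z$ is, so one transform will serve all inputs.

**The transform.** Given a bijection $v=\Gamma(K)$, we use the same symbol for a distribution of $K$ and for the induced distribution of $v$.

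**Lemma 2.1.** *There are a bijection $\Gamma:[q]^d\to\{0,1\}^{dL}$, linear over $\mathbb F_2$ in the binary digits of its argument, and a set $F\subseteq\{1,\dots,dL\}$ such that:*

1. *If $T$ is uniform, $K\sim P_T$ and $v=\Gamma(K)$, then $\mathbb E|1-2P_T(v_i=1\mid v_{<i})|\le2d^{-13}$ for all $i\in F$.*
2. *$|F|\ge\frac d2\log(2\pi eq)-O(d^{1/2+\alpha/3})$.*
3. *For any product distribution on $[q]^d$ with full support, the conditional probabilities of $v_1,v_2,\dots$ can be computed online in total time $O(d\log d)$. Here each $v_i$ is supplied after its conditional probability is reported. Both $\Gamma$ and $\Gamma^{-1}$ can be evaluated in the same time.*

We call the positions in $F$ *frozen*. The encoder fills them with shared fair bits.

**The decoder's model.** The decoder does not know $T$, so the rest of $w$ is coded under a wide Gaussian that does not depend on $x$. For speed we use a step-function version of it.

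Let $\lambda\in(s/(2\sqrt d),s/\sqrt d]$ and $\Lambda\in[2s\sqrt d,4s\sqrt d)$ be powers of two, with negative exponents allowed. Divide $[-\Lambda,\Lambda)$ into at most $16d$ *cells* $[a\lambda,(a+1)\lambda)$, $a\in\mathbb Z$. On each cell $I$ put
$$g=\frac1d+\sup_{t\in I}e^{-t^2/(2s^2)},$$
and put $g=0$ outside the cells. Let $R_U$ be the product distribution on $U+\mathbb Z^d$ with $R_U(w)\propto\prod_jg(w_j)$. Since $\Lambda\ge q$, it gives $K=(w-U)\bmod q$ a product distribution with full support.

> **Algorithm 1: Packing a grid point**
>
> **Pack**$(U,w)$, for $w\in(U+\mathbb Z^d)\cap[-\Lambda,\Lambda)^d$:
> 1. Set $K\gets(w-U)\bmod q$ and $v\gets\Gamma(K)$.
> 2. For $i\notin F$ in increasing order, entropy-code $v_i$ under $R_U(\cdot\mid v_{<i})$.
> 3. For each $j$, entropy-code the cell of $w_j$ under $R_U(\cdot\mid K_j)$.
> 4. If $\lambda>q$, use $\log(\lambda/q)$ plain bits per coordinate to locate $w_j$ among the points of $U_j+K_j+q\mathbb Z$ in its cell.
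>
> **Unpack**$(U,\xi,\text{message})$: recover $v$ in order, taking $v_i=\xi_i$ for $i\in F$ and decoding the other bits. Then compute $K$ and decode $w$.

A packed message is occasionally too long. In that case we use a crude unbiased quantizer, **Fallback**, described in Section 4. Testing only the actual message would create bias, so we also test the message for the opposite error.

> **Algorithm 2: DRIPQuant**
>
> Shared randomness: independent uniform $U\in[0,q)^d$ and $\xi\in\{0,1\}^F$.
>
> **Quantize**$(x)$:
> 1. Set $z\gets\sqrt{dqS}\,x$ and $T\gets(z-U)\bmod q$.
> 2. For $i=1,\dots,dL$, set $v_i\gets\xi_i$ if $i\in F$, and otherwise sample $v_i\sim P_T(\cdot\mid v_{<i})$.
> 3. Set $K\gets\Gamma^{-1}(v)$, $\eta\gets\operatorname{wrap}(K-T)$ and $w\gets z+\eta$.
> 4. Set $U^*\gets(2z+\mathbf 1-U)\bmod q$ and $w^*\gets z-\eta$.
> 5. If Pack$(U,w)$ and Pack$(U^*,w^*)$ both have at most $bd-1$ bits, output $0$ followed by Pack$(U,w)$.
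> 6. Otherwise output $1$ followed by Fallback$(x)$, run with independent randomness.
>
> The output is padded to $bd$ bits.
>
> **DeQuantize**: on flag $0$, unpack $w$ and return $w/\sqrt{dqS}$. On flag $1$, decode the fallback.

Both calls to Pack are legal. Indeed, $w-U\equiv K$ and $w^*-U^*\equiv-\mathbf 1-K\pmod q$. Also, all coordinates of $w$ and $w^*$ have absolute value at most $\|z\|_2+q/2<\Lambda$.

**Theorem 2.2.** *For $d\ge d_0(\alpha)$ and every $b\ge1$, Algorithm 2 uses $bd$ bits and $O(d\log d)$ time. For all $x\in\mathcal S^{d-1}$ and $y\in\mathbb R^d$,*
$$\mathbb E\widetilde x=x,\qquad \mathbb E\langle y,\widetilde x-x\rangle^2\le(1+1/d)\,\sigma^2\|y\|_2^2 .$$
*Moreover, $\widetilde x-x$ is within total variation $d^{-10}$ of $\mathcal N(0,\sigma^2I)$.*

## 3 Proof sketch of Theorem 2.2

Under the ideal rounding, $\eta$ is almost exactly $\mathcal N(0,qI)$. The frozen bits are nearly fair, so replacing them by $\xi$ barely changes this law. We separate the typical event, on which both messages fit, from the overflow event. The full proof is in Appendix A.

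### 3.1 Typical event

The cost of describing $w$ under $R_U$ is controlled by $\|w\|_2$ alone, which is why no rotation is needed. Typically $\|w\|_2^2\approx ds^2$, and the cost is about $\frac d2\log(2\pi es^2)$ bits.

The frozen bits are not written. They are fresh fair coins, so no model predicts them much better than chance, and omitting them saves at least $|F|-O(\log d)$ bits with high probability. The message length is therefore about
$$\frac d2\log(2\pi es^2)-\frac d2\log(2\pi eq)=(b-\gamma)d .$$
The slack $\gamma d$ covers all lower-order terms.

### 3.2 Overflow event

Complementing all digits of $K$, together with a reflection of $T$, negates $\eta$. Since $\Gamma$ is linear, this only adds a fixed vector to $v$. It therefore preserves the law of the actual encoder exactly.

The test in step 5 is invariant under this reflection, so the accepted error has mean zero. Overflow has probability $O(d^{-11})$, so the fallback adds negligible variance.

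## 4 Construction of DRIPQuant: the guarantee in all dimensions

Two elementary quantizers complete the construction. Both use *stochastic rounding*, which moves a number to one of its two neighboring grid points while preserving its mean. On a grid of spacing $h$, its variance is at most $h^2/4$.

**Lemma 4.1 (Fallback).** *For $d\ge2$ and $b\ge1$, there is an unbiased $O(d)$-time quantizer with at most $bd-1$ bits and $\mathbb E\langle y,\widetilde x-x\rangle^2\le16d\,4^{-b}\|y\|_2^2$.*

The second quantizer makes our bound uniform in $d$. The sphere has dimension $d-1$, so one coordinate is almost determined by the others. When $b$ is large, the bits saved on that coordinate pay for a finer grid.

**Lemma 4.2.** *There is an absolute constant $C_0$ such that, for $d\ge2$ and $b\ge C_0d\log d$, some unbiased $O(d)$-time quantizer with $bd$ bits has $\mathbb E\langle y,\widetilde x-x\rangle^2\le\|y\|_2^2/(d4^b)$.*

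The quantizer of Theorems 1.1 and 1.2 uses the first applicable rule below.

- If $d=1$, store $x=\pm1$ exactly.
- If $b\ge C_0d\log d$, use Lemma 4.2.
- If $d\ge d_0(\alpha)$, use Algorithm 2.
- In the finitely many remaining cases, use Lemma 4.1.

## Limitations

The constants that depend on $\alpha$, including $d_0(\alpha)$, are very large. We report no experiments and claim no practical speedup. Compared with DASHQuant, the construction needs a precomputed table, more shared randomness and sequential decoding. Theorem 1.3(b) concerns Gaussian errors only, and we do not know whether a fast quantizer with another error law can converge faster than $d^{-1/2}$.

## A Full proof of Theorems 1.1 and 1.2

This appendix assumes Lemma 2.1. Its proof, in Appendix B, uses only Lemma A.1 from here.

### A.1 Scalar estimates

If $f$ is a centered Gaussian density of variance $\tau^2\ge q$, Poisson summation gives, uniformly in $t$,
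$$\sum_{k\in\mathbb Z}f(t+k)=1+2\sum_{m\ge1}e^{-2\pi^2\tau^2m^2}\cos(2\pi mt)=1+O(d^{-25}).\tag{1}$$

**Lemma A.1.** *Let $T$ be uniform and $K\sim P_T$. Then $\operatorname{wrap}(K-T)$ is within total variation $O(d^{-24})$ of $\mathcal N(0,qI)$, and*
$$H(K_1\mid T_1)=\tfrac12\log(2\pi eq)+O(d^{-24}).$$

*Proof.* Let $\theta(t)$ be the sum of $\varphi$ over $(t+\mathbb Z)\cap[-q/2,q/2)$. The terms of (1) omitted from this sum total $O(e^{-q/8})=O(d^{-25})$. Hence $\theta=1+O(d^{-25})$.

For each $a\in[q]$, the map $T_1\mapsto t=\operatorname{wrap}(a-T_1)$ is a measure-preserving bijection onto $[-q/2,q/2)$, and $P_T(K_1=a)=\varphi(t)/\theta(t)$. Summing over $a$ shows that $\operatorname{wrap}(K_1-T_1)$ has density $\varphi/\theta$ on this interval. The coordinates are independent, which proves the first claim.

The conditional entropy is the mean, under this density, of
$$\tfrac12\log(2\pi q)+\frac{t^2}{2q}\log e+\log\theta(t).$$
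The mean of $t^2/q$ is $1+O(qd^{-25})$, which proves the second claim. ∎

**Lemma A.2.** *Every $w\in(U+\mathbb Z^d)\cap[-\Lambda,\Lambda)^d$ satisfies*
$$-\log R_U(w)\le\frac d2\log(2\pi s^2)+\frac{\|w\|_2^2}{2s^2}\log e+O(\sqrt d).$$

*Proof.* Put $\delta=d^{-1/2}$. If $t$ and $t'$ share a cell, then $t^2\le(1+\delta)t'^2+(1+1/\delta)\lambda^2$. Since $\lambda\le\delta s$, it follows that
$$e^{-t^2/(2s^2)}\le g(t)\le\frac1d+e^{\delta/2}e^{-t^2/(2(1+\delta)s^2)}\qquad\text{on }[-\Lambda,\Lambda).$$
By (1),
$$\sum_{k\in\mathbb Z}g(U_j+k)\le\frac{2\Lambda}d+(1+O(\delta))\sqrt{2\pi}\,s=(1+O(\delta))\sqrt{2\pi}\,s .$$
Take logarithms and sum over $j$. ∎

In Algorithm 2, $T$ is uniform. Averaging over $\xi$ and the encoder's coins, the law of $v$ given $T$ is
$$Q_T(v)=2^{-|F|}\prod_{i\notin F}P_T(v_i\mid v_{<i}).\tag{2}$$

**Lemma A.3.** *The vector $\eta$ in Algorithm 2 is within total variation $2d^{-11}$ of $\mathcal N(0,qI)$.*

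*Proof.* Sample from $P_T$ and $Q_T$ bit by bit, using the same $T$ and a maximal coupling at each step. If the samples agree before position $i$, they can disagree there only when $i\in F$. They then do so with probability $|P_T(v_i=1\mid v_{<i})-\frac12|$.

By Lemma 2.1(1), the total probability of disagreement is at most $dL\cdot d^{-13}\le d^{-11}$. Now apply Lemma A.1. ∎

### A.2 Rate bound

We use Duda's entropy coder [Dud13] in the following form.

**Lemma A.4.** *Consider at most $d^2$ symbols $a_t$, from alphabets of size at most $16d$. Suppose that $a_t$ has a positive model distribution $p_t$ which the decoder can compute from earlier symbols and shared data. Then the sequence can be coded in $\sum_t-\log p_t(a_t)+O(\log d)$ bits. A binary symbol takes $O(1)$ time. A symbol whose model has been tabulated, in linear time, takes $O(\log d)$ time.*

*Proof.* Let $M$ be the power of two in $[d^4,2d^4)$. Give each symbol $a$ an interval $[c,c+f)\subseteq[0,M)$ of integer length $f=\lceil(M-16d)p_t(a)\rceil$. These intervals can be chosen disjoint.

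The encoder keeps a stack of bits and an integer $X\in[M^2,2M^2)$, initially $M^2$. It processes the symbols in reverse order. For each symbol, it shifts low bits of $X$ onto the stack until $X\in[fM,2fM)$, and then sets
$$X\gets M\lfloor X/f\rfloor+c+(X\bmod f)\in[M^2,2M^2).$$
At the end it outputs $X$ and then the stack, top first.

The decoder reads the symbol from $X\bmod M$ by binary search, inverts the update, and pops bits until $X\ge M^2$. Each group of shifts takes $O(1)$ word operations. The decoder never reads beyond the message, so padding is harmless.

Each symbol increases the sum of $\log X$ and the stack height by at most
$$\log(M/f)+\log(1+1/M)\le-\log p_t(a_t)+O(d/M).$$
Summing gives the length bound. ∎

The probabilities used in Algorithm 1 are the chain-rule factors of $R_U(w)$, except for those at frozen positions. This includes step 4, because $g$ is constant on cells. Therefore
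$$|\mathrm{Pack}(U,w)|\le-\log R_U(w)-|F|+\Delta+O(\log d),\qquad \Delta:=\sum_{i\in F}\log\big(2R_U(v_i\mid v_{<i})\big).\tag{3}$$

**Lemma A.5.** *For every $x$, $\ \mathbb P\big(|\mathrm{Pack}(U,w)|>bd-1\big)\le4d^{-11}$.*

*Proof.* Fix $U$, and hence $T$. By (2),
$$\mathbb E[2^\Delta\mid U]=\sum_v\ \prod_{i\notin F}P_T(v_i\mid v_{<i})\prod_{i\in F}R_U(v_i\mid v_{<i})=1,$$
since the summand is a probability distribution specified one bit at a time. By Markov's inequality, $\Delta\le11\log d$ except with probability $d^{-11}$.

Next, $\|w\|_2^2=dqS+2\langle z,\eta\rangle+\|\eta\|_2^2$. If $\eta$ were $\mathcal N(0,qI)$, the middle term would be Gaussian with standard deviation $2q\sqrt{dS}\le s^2\sqrt d$, and the last term would be $q\chi^2_d$. Gaussian and chi-squared tail bounds, together with Lemma A.3, give
$$\|w\|_2^2\le s^2\big(d+O(\sqrt{d\log d})\big)$$
except with probability $3d^{-11}$.

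When both estimates hold, (3), Lemma A.2 and Lemma 2.1(2) give
$$|\mathrm{Pack}(U,w)|\le\frac d2\log\frac{s^2}q+O(d^{1/2+\alpha/3})=bd-d^{1/2+\alpha/2}+O(d^{1/2+\alpha/3}).$$
This is at most $bd-1$ for $d\ge d_0(\alpha)$. ∎

### A.3 Unbiasedness

**Lemma A.6.** *The pairs $(U,w)$ and $(U^*,w^*)$ have the same law. If $\mathcal A$ is the event that the test in step 5 succeeds, then*
$$\mathbb E[\eta\mathbf 1_{\mathcal A}]=0\qquad\text{and}\qquad\mathbb P(\mathcal A^c)\le8d^{-11}.$$

*Proof.* Put $T^*=(-\mathbf 1-T)\bmod q$ and $K^*=(q-1)\mathbf 1-K$. Almost surely, $\operatorname{wrap}(K^*-T^*)=-\operatorname{wrap}(K-T)$. Hence the map
$$(T,K)\mapsto\big((z-T)\bmod q,\ z+\operatorname{wrap}(K-T)\big)$$
sends $(T,K)$ to $(U,w)$ and sends $(T^*,K^*)$ to $(U^*,w^*)$.

Since $\varphi$ is even, $P_{T^*}(K^*)=P_T(K)$ for all $K$. The digits of $K^*$ are the complements of the digits of $K$. By linearity, $\Gamma(K^*)=\Gamma(K)\oplus c$ for a fixed vector $c$. Marginalizing gives
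$$P_{T^*}(v_i\oplus c_i\mid v_{<i}\oplus c_{<i})=P_T(v_i\mid v_{<i}),$$
so (2) implies $Q_{T^*}(v\oplus c)=Q_T(v)$. The map $T\mapsto T^*$ preserves the uniform measure, and the equality of laws follows.

The reflection $(U,w)\mapsto(U^*,w^*)$ is an involution. It preserves $\mathcal A$ and negates $\eta=w-z$, so $\mathbb E[\eta\mathbf 1_{\mathcal A}]=0$. The probability bound follows from Lemma A.5 and a union bound. ∎

### A.4 Proof of Theorem 2.2

On $\mathcal A$ the decoder recovers $w$, so $\widetilde x-x=\eta/\sqrt{dqS}$. On $\mathcal A^c$ the fallback is conditionally unbiased. Lemma A.6 therefore gives $\mathbb E\widetilde x=x$.

By Lemmas A.3 and A.6, the total variation distance between $\widetilde x-x$ and $\mathcal N(0,\sigma^2I)$ is at most $10d^{-11}\le d^{-10}$.

Now let $\|y\|_2=1$. We always have $\langle y,\eta\rangle^2\le dq^2/4$. Applying Lemma A.3 to the function $\min\{\langle y,\cdot\rangle^2,dq^2/4\}$ gives
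$$\mathbb E\langle y,\eta\rangle^2\le q+2d^{-11}\cdot dq^2/4 .$$
By Lemma 4.1, the fallback contributes at most $8d^{-11}\cdot16d\,4^{-b}\le128d^{-9}\sigma^2$. Thus
$$\mathbb E\langle y,\widetilde x-x\rangle^2\le(1+O(d^{-9}))\sigma^2\le(1+1/d)\sigma^2.$$

For the running time, we must check that $R_U$ can be tabulated quickly. There are two cases.

- If $\lambda\ge q$, every cell contains exactly $\lambda/q$ points of each progression $t+q\mathbb Z$. Then $K_j$ is uniform under $R_U$, and a single table gives the conditional law of the cell.
- If $\lambda<q$, the progression meets exactly the cells in one residue class modulo $q/\lambda$, once each. We keep one table per class. The probability of $K_j=a$ is proportional to the total weight of the class containing $U_j+a$.

In both cases the tables have at most $16d$ entries in total. The coordinate distributions of $K$ under $R_U$ and $P_T$ take $O(dq)=O(d\log d)$ time to list. Lemmas 2.1(3) and A.4 cover the remaining work. ∎

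### A.5 Proof of Theorems 1.1 and 1.2

*Proof of Lemma 4.1.* If $b\ge2$, stochastically round the coordinates, independently, to $2^{b-1}$ equally spaced points spanning $[-1,1]$. This uses $(b-1)d$ bits. Each coordinate has variance at most $(2^{b-1}-1)^{-2}\le16\cdot4^{-b}$.

If $b=1$, choose a shared uniform index $j$. Stochastically round $x_j$ to $\pm1$, store this bit, and return $\pm d\,e_j$. The result is unbiased, and $\mathbb E\langle y,\widetilde x\rangle^2=d\|y\|_2^2$. ∎

*Proof of Lemma 4.2.* Let $N=d2^b$. Stochastically round each $Nx_i$, independently, to an integer $k_i\in[-N,N]$, and return $k/N$. The errors are independent and centered, with variances at most $1/(4N^2)\le1/(d4^b)$.

To store $k$, choose $j$ with $|x_j|\ge d^{-1/2}$, and write down $j$ and all $k_i$ with $i\ne j$. The decoder computes
$$a=\Big(\max\Big\{0,\ N^2-\sum_{i\ne j}k_i^2\Big\}\Big)^{1/2}.$$
Since $|k_i^2-N^2x_i^2|\le2N$, we have $|a^2-N^2x_j^2|\le2Nd$. Dividing by $a+N|x_j|\ge Nd^{-1/2}$ gives $\big|a-N|x_j|\big|\le2d^{3/2}$.

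The sign of $k_j$ and the integer $|k_j|-\lfloor a\rfloor$ therefore take $O(\log d)$ bits. The total length is at most
$$(d-1)(b+\log d+3)+O(\log d)=bd-b+O(d\log d),$$
which is at most $bd$ if $C_0$ is large enough. ∎

*Proof of Theorem 1.2.* We follow the cases of Section 4. The first two are immediate. The last contains finitely many pairs $(d,b)$ and is absorbed into $C_\alpha$.

In the third case Theorem 2.2 applies. For $\gamma\le1/2$,
$$(4^b-1)\,d\sigma^2=\frac{4^b-1}{4^{b-\gamma}-1}\le1+2(4^\gamma-1)=1+O(d^{-1/2+\alpha/2}).$$
Here $b+d=O(d\log d)$, so $d^{-1/2+\alpha/2}=O((b+d)^{-1/2+\alpha})$. ∎

*Proof of Theorem 1.1.* All four quantizers are unbiased and meet the bounds on length and time. Sum Theorem 1.2 over an orthonormal basis. ∎

## B Analysis of the polar transform

**Roadmap.** Section B.1 shows that one small matrix shrinks a potential by almost the square root of its size. Section B.2 iterates this step along a tree. Section B.3 applies the trees to the digits of $K$.

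A *source* is a pair $W=(X,Y)$, where $X$ is a random bit and $Y$ is side information. With $p=\mathbb P(X=1\mid Y)$, define
$$H(W)=H(X\mid Y),\qquad Z(W)=2\,\mathbb E\sqrt{p(1-p)},\qquad \beta(W)=\mathbb E|1-2p|,$$
and let $\zeta(W)=\min\{Z(W),\beta(W)\}$.

The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so $H\le Z$. If $X$ can be guessed from $Y$ with error probability $p_e$, then Jensen's inequality gives $Z\le2\sqrt{p_e}$.

### B.1 One step

Let $\ell=2^r$, and define the nondecreasing potential
$$\psi(t)=\left(\frac{r^2}{\max\{r^2,\log(1/t)\}}\right)^{r},\qquad\psi(0)=0 .$$
Take $\ell$ independent copies of $W$, written $(\mathbf X,\mathbf Y)$. For $G\in\mathrm{GL}_\ell(\mathbb F_2)$, put $V=G\mathbf X$ and define the sources $W_i^G=(V_i,(V_{<i},\mathbf Y))$.

**Lemma B.1.** *There are absolute constants $C_1,r_0$ such that, for $r\ge r_0$, every source $W$ admits a matrix $G$ with*
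$$\frac1\ell\sum_{i=1}^\ell\psi\big(\zeta(W_i^G)\big)\le\frac{C_1r}{\sqrt\ell}\,\psi(\zeta(W)).$$

*Proof.* Write $\zeta=\zeta(W)$ and $H=H(W)$.

**Case 1: $\zeta\ge2^{-r^2}$.** Here $\psi(\zeta)=1$. The nonnegative variable $-\log\mathbb P(X\mid Y)$ has mean $H$, and it exceeds $u$ with probability at most $2^{1-u}$. Let $t=Cr\sqrt\ell$ for a large absolute constant $C$. For large $r$ we have $t\le\ell$, and Bernstein's inequality gives
$$\mathbb P\big(|-\log\mathbb P(\mathbf X\mid\mathbf Y)-\ell H|>t\big)\le2e^{-ct^2/\ell}\le\delta:=2^{-10r^2},$$
where $c>0$ is absolute. For large $r$ we also have $2^{-t/2}\le\delta$.

Put $k_+=\lceil\ell H+2t\rceil$ and $k_-=\lfloor\ell H-2t\rfloor$, and choose $G$ uniformly at random. The images of two distinct vectors agree in their first $k$ bits with probability $(2^{\ell-k}-1)/(2^\ell-1)\le2^{-k}$.

Suppose that $k_+<\ell$. Given $\mathbf Y$, list the vectors of conditional probability at least $2^{-\ell H-t}$, and guess $\mathbf X$ by choosing one that matches $V_{\le k_+}$. Averaged over $G$, the error probability is at most $\delta+2^{\ell H+t-k_+}\le2\delta$.

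Suppose that $k_-\ge1$. Given $\mathbf Y$, let $\mu$ be the restriction of the law of $\mathbf X$ to atoms of mass at most $2^{-\ell H+t}$. Let $m$ be its total mass, and let $\nu$ be its image under the first $k_-$ rows of $G$. The collision bound gives
$$\mathbb E_G\sum_v\big(\nu(v)-m2^{-k_-}\big)^2\le\sum_x\mu(x)^2\le2^{-\ell H+t}.$$
By Cauchy–Schwarz, $\mathbb E_G\sum_v|\nu(v)-m2^{-k_-}|\le2^{-t/2}$. Also $\mathbb E(1-m)\le\delta$. Hence the mean $L^1$ distance between the conditional law of $V_{\le k_-}$ and the uniform law is at most $3\delta$.

Fix a $G$ for which the guessing error and the mean $L^1$ distance, where defined, sum to at most $5\delta$. Then
$$Z(W_i^G)\le2\sqrt{5\delta}\quad(i>k_+),\qquad \beta(W_i^G)\le5\delta\quad(i\le k_-).$$
Both bounds are at most $2^{-2r^2}$, so these indices have potential at most $1/\ell$. At most $4t+2$ indices remain. The average potential is thus at most $(4t+3)/\ell$.

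**Case 2: $\zeta<2^{-r^2}$.** Let $|e|$ denote Hamming weight, and let $G_i$ be the $i$th row of $G$. Every invertible $G$ satisfies
$$Z(W_i^G)\le\sum_{e:\ (Ge)_{<i}=0,\ (Ge)_i=1}Z(W)^{|e|},\qquad \beta(W_i^G)\le\sum_{e\in G_i+\operatorname{span}(G_1,\dots,G_{i-1})}\beta(W)^{|e|}.\tag{4}$$

To prove (4), fix $\mathbf Y$. Let $\pi$ be the conditional law of $\mathbf X$, let $p_j=\pi(X_j=1)$, and put $f_a(v)=\pi(V_{<i}=v,V_i=a)$. Subadditivity of the square root gives
$$2\sum_v\sqrt{f_0(v)f_1(v)}\le\sum_e\sum_x\sqrt{\pi(x)\pi(x+e)}=\sum_e\prod_{j:e_j=1}2\sqrt{p_j(1-p_j)},$$
where $e$ ranges over the first set in (4). Fourier inversion of $f_0-f_1$ gives
$$\sum_v|f_0(v)-f_1(v)|\le\sum_e\big|\mathbb E_\pi(-1)^{e\cdot\mathbf X}\big|=\sum_e\prod_{j:e_j=1}|1-2p_j|,$$
where $e$ ranges over the second set. The $p_j$ are independent, so taking expectations proves (4).

Choose $G$ so that its first row is all ones and its first $\ell-1$ rows form a basis of the even-weight vectors. All vectors in (4) are nonzero. In the first sum they have even weight when $i\ge2$, and in the second when $i\le\ell-1$.

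Use the sum that corresponds to the smaller of $Z(W)$ and $\beta(W)$. Since $\ell\zeta\le1$, one index satisfies $\zeta(W_i^G)\le2\ell\zeta$, and all others satisfy $\zeta(W_i^G)\le(\ell\zeta)^2$.

If $\zeta=0$ we are done. Otherwise let $u=\log(1/\zeta)>r^2$. Then $\log(1/\zeta(W_i^G))$ is at least $u(1-2/r)$ at the exceptional index and at least $2u(1-2/r)$ at the others. For $r\ge4$ we have $(1-2/r)^{-r}\le16$. The average potential is therefore at most $32\psi(\zeta)/\ell$. ∎

### B.2 The pruned tree

Choose $r=r(\alpha)$ so large that
$$\rho:=2C_1r\ell^{-1/2}+2/\ell\le\ell^{-1/2+\alpha/4}.$$
Put $\varepsilon=d^{-13}$, and assume that $\varepsilon\le2^{-r^2}$.

So that the tree can be found efficiently, we build it from estimates $\widehat Z\in[Z,Z+\varepsilon^2]$ and $\widehat\beta\in[\beta,\beta+\varepsilon^2]$. Write $\widehat\zeta=\min\{\widehat Z,\widehat\beta\}$. For existence alone, the exact values may be used.

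Each node has a source and a size. The root has size $n=\ell^m\le d$. A node with source $W$ is classified by the first applicable rule.

- If $\widehat\beta(W)\le2\varepsilon$, it is a *frozen* leaf.
- If $\widehat Z(W)\le2\varepsilon$, it is a *determined* leaf.
- If its size is $1$, it is an *open* leaf.
- Otherwise it is internal. Choose $G$ minimizing $\sum_i\psi(\widehat\zeta(W_i^G))$. Child $i$ has source $W_i^G$ and $1/\ell$ times the size of its parent.

The tree defines an invertible linear map on $n$ bits. A leaf outputs its input. An internal node cuts its input into groups of $\ell$ bits, applies $G$ to each group, and passes the $i$th bit of every group to child $i$. It then concatenates the children's outputs in order.

**Lemma B.2.** *The tree has $O(n^{1/2+\alpha/4}\log^rd)$ open leaves. Its internal nodes have total size $O(n\log\log d)$.*

*Proof.* We have $\psi(2t)\le(1+r^{-2})^r\psi(t)\le2\psi(t)$ and $\psi(\varepsilon^2)=\psi(\varepsilon)/\ell$. Therefore
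$$\psi(t+\varepsilon^2)\le2\psi(t)+2\psi(\varepsilon)/\ell .$$
Internal nodes and open leaves have $\zeta\ge\varepsilon$. By Lemma B.1 and the choice of $G$, the children of an internal node have average potential at most $\rho$ times that of the node.

By induction, the sum of size times potential over the nodes at depth $k$ is at most $n\rho^k$. The internal nodes and open leaves at depth $k$ thus have total size at most
$$n\min\{1,\rho^k/\psi(\varepsilon)\}.$$
Since $1/\psi(\varepsilon)=O(\log^rd)$, taking $k=m$ gives the first claim. Summing over $k$ gives the second. ∎

**Lemma B.3.** *For independent input bits with arbitrary probabilities in $(0,1)$, the conditional probabilities of the output bits can be computed online in time $O(n\log\log d)$.*

*If the inputs are independent copies of the root source, then each output bit, given the earlier outputs and all side information, has the same $H$, $Z$ and $\beta$ as the source at its leaf.*

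*Proof.* Both claims are clear at a leaf, where the bits are conditionally independent.

At an internal node, the outputs of children $1,\dots,i-1$ are in bijection with their inputs. Conditioning on them fixes the first $i-1$ transformed bits of each group, and leaves the groups independent. The inputs of child $i$ are therefore independent. Each of their probabilities is a ratio of sums over at most $2^\ell=O(1)$ strings. In the identically distributed case, these inputs with their side information are independent copies of $W_i^G$.

Both claims follow by induction. The work at a node is proportional to its size, so Lemma B.2 bounds the time. ∎

### B.3 Proof of Lemma 2.1

Let $T$ be uniform and $K\sim P_T$. For $0\le k<L$, let $W^{(k)}$ be the source whose bit is digit $k$ of $K_1$, and whose side information consists of $T_1$ and the lower digits of $K_1$. The chain rule gives
$$\sum_kH(W^{(k)})=H(K_1\mid T_1).$$

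Use the base-$\ell$ expansion of $d$ to divide the coordinates into $O(\log d)$ blocks whose sizes are powers of $\ell$. For $k=0,\dots,L-1$ in order, apply the tree for $W^{(k)}$ to digit $k$ of each block. Let $\Gamma$ concatenate the outputs, and let $F$ consist of the outputs of frozen leaves.

Outputs for lower digits are in bijection with those digits. Given the lower digits, the bits in position $k$ are independent under any product distribution, and all their probabilities are computable in total time $O(dq)$. Lemma B.3 now gives parts 1 and 3, with total time
$$O(dq+dL\log\log d)=O(d\log d).$$
Evaluating $\Gamma$ or $\Gamma^{-1}$ takes one pass through the same trees.

By Lemma B.2, the trees have $O(d^{1/2+\alpha/3})$ open leaves in total. A determined output has conditional entropy at most $2\varepsilon$, and any other output has conditional entropy at most $1$. Hence
$$d\,H(K_1\mid T_1)=\sum_iH(v_i\mid v_{<i},T)\le|F|+2\varepsilon dL+O(d^{1/2+\alpha/3}).$$
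Lemma A.1 gives part 2. ∎

**Finding the table.** The table consists of the trees, which have $O(dL)$ nodes in total. Each node requires $O(1)$ estimates. Each estimated quantity is the mean of a $[0,1]$-valued function of a conditional probability, and this function can be sampled in polynomial time by the recursion of Lemma B.3.

Take $O(d\varepsilon^{-4})$ fresh samples per estimate, and add $\varepsilon^2/2$ to the empirical mean. By Hoeffding's inequality and a union bound, all estimates are valid with probability at least $1-2^{-d}$.

## C Proof of Theorem 1.3

Let the input $X$ be uniform on the sphere. Let $A$ be the squared distance from $X$ to the span of its reconstruction $\widetilde X$.

For a fixed line, this squared distance has density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $u^{(d-1)/2}$. Once all randomness of the quantizer is fixed, there are at most $2^{bd}$ reconstructions. A union bound gives
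$$\mathbb P(A\le u)\le2^{bd}u^{(d-1)/2}.\tag{5}$$

**(a)** Put $u_0=4^{-bd/(d-1)}$. By (5),
$$\mathbb EA\ge\int_0^{u_0}\big(1-(u/u_0)^{(d-1)/2}\big)\,du=\kappa .$$
Since $\|X-\widetilde X\|_2^2\ge A$, the mean squared error $D$ is at least $\kappa$.

If the quantizer is unbiased, then $\mathbb E\|\widetilde X\|_2^2=1+D$. Cauchy–Schwarz gives
$$1=\big(\mathbb E\langle X,\widetilde X\rangle\big)^2\le(1+D)\,\mathbb E(1-A)\le(1+D)(1-\kappa),$$
so $D\ge\kappa/(1-\kappa)$. The worst-case error is at least this average.

**(b)** Decompose a Gaussian error as $\sigma(g_1x+g_\perp)$, where $g_\perp$ is orthogonal to $x$. By the central limit theorem, for large $d$ the event
$$g_1\ge0,\qquad \|g_\perp\|_2^2\le d-2\sqrt d$$
has probability at least an absolute constant $c>0$. On this event $A\le t/(1+t)$, where $t=\sigma^2(d-2\sqrt d)$.

The total variation assumption and (5) now give
$$\frac c2\le2^{bd}\Big(\frac t{1+t}\Big)^{(d-1)/2}.$$
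Thus $1+1/t\le4^b(1+O(b/d))$, and
$$d\sigma^2=\frac t{1-2/\sqrt d}\ge\frac{(1+2/\sqrt d)(1-O(b/d))}{4^b-1}.$$
For fixed $b$ and large $d$, the numerator is at least $1+d^{-1/2}$. ∎
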